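# ON THE COMPLEXITY OF APPROXIMATIVE ROOTS OF MAXIMAL MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract**. Suppose that a maximal monotone equation in a Euclidean space acquires a root of norm at most $M$ after a shift of norm at most $\rho$ taken from a subspace $R$. We seek a root of norm at most $aM$, together with a shift of norm at most $b\rho$ lying within $c\rho$ of $R$. The exact boundary between the easy and the hard cases is $(a^2-1)\min\{b^2-1,c^2\}=1$. Above it, a constant number of Popov's regularized equations suffices. Below it, the number of oracle calls must be exponential in the dimension, and the problem is NP-hard already for linear programs. For unrestricted shifts and $a=b$ the threshold is $\sqrt2$. We also show that, without a qualification condition, the shifts in $R$ that give a convex quadratically constrained program a saddle point can form any closed semialgebraic set.

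**Keywords:** Monotone mappings, improper programming problems, optimal correction, regularization, lower bounds, hardness of approximation.

## 1. INTRODUCTION

Optimality conditions of convex programs and many equilibrium models can be written as generalized equations with monotone mappings. If the model is contradictory, one looks for a small correction of the data that restores solvability. Popov [1], following the theory of improper problems [2], showed how to obtain such corrections by regularization. In this paper we determine how small the correction and the root can be made together, by regularization or by any other efficient method.

Let $E$ be a Euclidean space of finite dimension, $T:E\to 2^E$ a maximal monotone mapping, and $R\subset E$ a linear subspace of permitted corrections. Consider the equation

$$Tz\ni 0. \tag{1}$$

If $\lambda\in Tz$, we call $\lambda$ a correction of (1) and $z$ an approximative root. Let $W=dom\,T^{-1}$, and let $N_C$ denote the normal cone mapping of a convex set $C$. Under the qualification condition

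$$R\cap ri\,W\neq\varnothing, \tag{2}$$

the roots of $\lambda+N_R\lambda+\alpha T^{-1}\lambda\ni0$ converge, as $\alpha\to+0$, to the least-norm point of $cl(R\cap W)$ [1, Theorems 7, 8].

This result has two limitations. It does not keep the approximative roots bounded: for $R=E$ and unsolvable (1) they tend to infinity. It also does not apply when (2) fails. To treat both questions, assume only that, for given numbers $\rho,M>0$,

$$\text{there exist } z^*,\ \lambda^*\in Tz^*\cap R \text{ with } \|z^*\|\le M,\quad \|\lambda^*\|\le\rho. \tag{3}$$

For fixed $a\ge1$, $b\ge1$, $c\ge0$, the problem is to find $z,\lambda$ such that

$$\lambda\in Tz,\qquad \|z\|\le aM,\qquad \|\lambda\|\le b\rho,\qquad dist(\lambda,R)\le c\rho. \tag{4}$$

Its difficulty is governed by the number

$$\Delta=(a^2-1)\min\{b^2-1,\ c^2\}.$$

In Section 2 we solve (4) by one generalized equation if $\Delta\ge1$, and by a constant number of Popov's regularized equations if $\Delta>1$. For $\Delta<1$ we prove an exponential oracle lower bound. Section 3 shows that for linear programs the problem is polynomially solvable if $\Delta>1$ and NP-hard if $\Delta<1$. Section 4 returns to the original setting, with $\lambda\in R$ and no bound on the root, and describes what can happen without (2).

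Convergence results for correction methods have been obtained for regularized Lagrange functions [3] and for augmented Lagrangians [4-5]. Park and Ryu [6] proved upper and lower bounds on the number of iterations needed to approach the least correction. Their bounds concern the accuracy in a convex problem, whereas the set of pairs satisfying (4) is in general not convex. A related NP-hardness result, on adjusting the costs of a linear program to reach a given optimal value, is due to Ahmed and Guan [7]. We know of no earlier approximation threshold for problem (4).

## 2. MAIN RESULTS

Let $P$ be the orthogonal projector onto $R$. For $\varepsilon>0$ put

$$D=\rho^2P+\varepsilon^2I,\qquad \mathcal E=\{\lambda:\langle D^{-1}\lambda,\lambda\rangle\le1\}.$$

The ellipsoid $\mathcal E$ has semi-axes $\sqrt{\rho^2+\varepsilon^2}$ along $R$ and $\varepsilon$ across $R$. Thus it is confocal with the ball of radius $\rho$ in $R$. Consider the system

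$$\lambda\in Tz,\qquad -z\in N_{\mathcal E}\lambda. \tag{5}$$

**Theorem 1**. Under assumption (3) the system (5) is solvable, and each of its solutions satisfies

$$\|z\|\le M\sqrt{1+\rho^2/\varepsilon^2},\qquad \|\lambda\|\le\sqrt{\rho^2+\varepsilon^2},\qquad dist(\lambda,R)\le\varepsilon.$$

In particular, if $\Delta\ge1$ and $\varepsilon=\rho/\sqrt{a^2-1}$, each solution satisfies (4).

**P r o o f**. The point $\lambda^*$ lies in $dom\,T^{-1}\cap int\,\mathcal E$, so $T^{-1}+N_{\mathcal E}$ is maximal monotone. Its domain is bounded, so it has a root [8, Chapters 21, 25]. Hence (5) is solvable. The last two estimates follow from $\lambda\in\mathcal E$.

To prove the first one, let $z\ne0$ and $d=-z/\|z\|$. Then $\lambda$ is the boundary point of $\mathcal E$ with outer normal $d$, i.e.

$$\lambda=Dd/\sigma,\qquad \sigma=(\rho^2\|Pd\|^2+\varepsilon^2)^{1/2}.$$

Put $\kappa=\varepsilon/\rho$. Take any $e\perp d$ with $\|e\|\le1$, and let $\beta=\kappa\rho^2\langle Pd,e\rangle$. Using $\lambda^*\in R$ and the inequality $\sqrt X\le(\sigma+X/\sigma)/2$, we get

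$$\langle d+\kappa e,\lambda^*\rangle\le\rho\|Pd+\kappa Pe\|\le\sqrt{\sigma^2+2\beta}\le\sigma+\beta/\sigma=\langle d+\kappa e,\lambda\rangle.$$

Let $w=\lambda-\lambda^*$, and let $w'$ be its component orthogonal to $d$. Since $e$ was arbitrary, $\langle d,w\rangle\ge\kappa\|w'\|$. Therefore

$$\|w\|\le\sqrt{1+\kappa^{-2}}\,\langle d,w\rangle.$$

Here $w\ne0$, because $\lambda^*\in int\,\mathcal E$. Thus $\langle d,w\rangle>0$. Finally, monotonicity gives

$$0\le\langle z-z^*,w\rangle\le-\|z\|\langle d,w\rangle+M\|w\|,$$

whence $\|z\|\le M\sqrt{1+\kappa^{-2}}$.

For $R=E$ this is an elementary resolvent estimate. The confocal shape of $\mathcal E$ is what gives all three bounds at once for a general $R$.

The system (5) can be replaced by the strongly monotone equations

$$Tz+\alpha Dz\ni0,\qquad\alpha>0. \tag{6}$$

These are the equations $T^\alpha z\ni0$ of [1, Section 3], with evaluating mapping $S=D^{-1}$ and no restriction on the correction. We choose $\alpha$ by Morozov's discrepancy principle [9].

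**Corollary 1**. Let (3) hold and $\Delta>1$. Then a pair satisfying (4) can be found by solving a number of equations (6) that depends only on $a,b,c$.

**P r o o f**. Choose rational $\kappa>0$ and $q>1$ such that

$$1+\kappa^{-2}\le a^2,\qquad q^2(1+\kappa^2)\le b^2,\qquad q\kappa\le c,$$

and put $\varepsilon=\kappa\rho$. Let $z_\alpha$ be the unique root of (6), and set

$$\lambda_\alpha=-\alpha Dz_\alpha,\qquad |z|_D=\langle Dz,z\rangle^{1/2},\qquad\tau(\alpha)=\alpha|z_\alpha|_D.$$

If $\tau=\tau(\alpha)\ge1$, then $(z_\alpha,\lambda_\alpha)$ solves (5) for the ellipsoid $\tau\mathcal E$. Theorem 1, applied with $\tau\rho,\tau\varepsilon$ in place of $\rho,\varepsilon$, shows that

$$\tau(\alpha)\ge1\quad\Longrightarrow\quad\|z_\alpha\|\le aM. \tag{7}$$

Since $|z|_D\le b\rho\|z\|$, the inequality $\tau(\alpha)\ge1$ also implies $\alpha\ge1/(ab\rho M)$.

Try $\alpha_j=q^{-j}/(\varepsilon M)$ for $j=0,1,\dots$, and stop as soon as $\tau(\alpha_j)\le q$. By the preceding remark, this happens with $j\le1+\log_q(ab/\kappa)$. For the final value $\alpha=\alpha_j$ we have $\lambda_\alpha\in q\mathcal E$, which gives the last two inequalities of (4). By (7), it remains to consider the case $\tau(\alpha)<1$.

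If $j=0$, then $\|z_\alpha\|\le\tau(\alpha)/(\alpha\varepsilon)<M$. If $j\ge1$, put $\beta=q\alpha$. Monotonicity and the Cauchy-Schwarz inequality give

$$(|z_\alpha|_D-|z_\beta|_D)(\tau(\alpha)-\tau(\beta))\le\langle z_\alpha-z_\beta,\ \alpha Dz_\alpha-\beta Dz_\beta\rangle\le0.$$

As $\tau(\beta)>q\ge\tau(\alpha)$, we obtain $|z_\alpha|_D\ge|z_\beta|_D$. Hence $\tau(\alpha)\ge\tau(\beta)/q>1$, so this case does not occur.

We turn to lower bounds. If $\Delta<1$, at least one of the following cases holds.

(I) $(a^2-1)(b^2-1)<1$. In this case put $B_0=b$.

(II) $(a^2-1)c^2<1$. In this case put $B_0=c$.

**Lemma 1**. In either case there are rational numbers $A>a$, $B>B_0$, $0<s<A$, $0\le p<B$ and $m,r>0$ such that

$$s^2+m^2<1,\qquad p^2+r^2<1,\qquad (A-s)(B-p)=rm. \tag{8}$$

In case (II) one can take $p=0$.

**P r o o f**. In case (I) we have $a^2b^2<a^2+b^2$. Choose rational $A>a$, $B>b$ with $K=A^2B^2/(A^2+B^2)<1$, and put $s=r=K/A$, $m=p=K/B$. Both sums of squares equal $K$, while $A-s=AK/B^2$ and $B-p=BK/A^2$.

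In case (II) we have $a^2c^2<1+c^2$. Choose rational $A>a$, $B>c$, $0<r<1$ with $A^2B^2<r^2+B^2$, and put

$$p=0,\qquad s=\frac{AB^2}{r^2+B^2},\qquad m=\frac{ABr}{r^2+B^2}.$$

Then $s^2+m^2=A^2B^2/(r^2+B^2)$ and $(A-s)B=rm$.

Consider methods that learn about $T$ through calls of two kinds. In the first, the method names a point $z$ and receives the set $Tz$. In the second, it names any continuous strongly monotone mapping $U:E\to E$ and receives the unique root of $T+U$. Thus solving (6), or evaluating a resolvent, is one call.

**Theorem 2**. Let $\Delta<1$. There is $\delta=\delta(a,b,c)>0$ with the following property. Suppose that a randomized method makes at most $q$ calls and solves (4) with probability at least $1/2$ whenever $T$ is a convex subdifferential on $\mathbb R^{n+1}$, $n\ge2$, satisfying (3). Then

$$q+1\ge\tfrac12\exp(\delta^2n/2).$$

**P r o o f**. We hide a random direction, as is customary in oracle lower bounds [10]. Write $z=(t,x)\in\mathbb R\times\mathbb R^n$ and take $\rho=M=1$. Let $R=E$ in case (I) and $R=\{0\}\times\mathbb R^n$ in case (II). Increase the number $m$ of Lemma 1 slightly, so that still $s^2+m^2<1$, and define $\delta>0$ by

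$$2\delta=rm-(A-s)(B-p).$$

Let $\phi_0(t,x)=-Bt+\delta\|x\|$ for $t\le A$, and $\phi_0=+\infty$ for $t>A$. For a unit vector $\theta\in\mathbb R^n$ put

$$l_\theta(t,x)=-Bt+r\langle\theta,x\rangle-(B-p)(A-t)-\delta,\qquad \phi_\theta=\max\{\phi_0,l_\theta\}.$$

At $z^*=(s,m\theta)$ we have $l_\theta-\phi_0=\delta(1-m)>0$. Hence $(-p,r\theta)\in\partial\phi_\theta(z^*)$, and $\partial\phi_\theta$ satisfies (3).

Call a point $(t,x)$ blind if $\langle\theta,x\rangle\le\delta\|x\|$. At a blind point with $t\le A$ we have $l_\theta\le\phi_0-\delta$. Consequently $\phi_\theta=\phi_0$ near every blind point, and the two subdifferentials agree there. In particular, if the root of $\partial\phi_0+U$ is blind, it is also the root of $\partial\phi_\theta+U$.

Fix the random choices of the method and run it on $\partial\phi_0$ for at most $q$ calls. The points named, the roots received and the output $z$ form a list of at most $q+1$ points, independent of $\theta$. Suppose all of them are blind. Then the run on $\partial\phi_\theta$ is the same, and its output cannot satisfy (4). Indeed, $\|z\|\le a$ implies $t<A$, so every $\lambda\in\partial\phi_\theta(z)=\partial\phi_0(z)$ has first coordinate $-B$. This gives $\|\lambda\|>b$ in case (I) and $dist(\lambda,R)>c$ in case (II).

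For $\theta$ uniform on the sphere, a fixed point fails to be blind with probability at most $\exp(-\delta^2n/2)$ [11, Lemma 2.2]. The average probability of success is therefore at most $(q+1)\exp(-\delta^2n/2)$.

## 3. THE CASE OF LINEAR PROGRAMMING

The same threshold holds when the mapping is given explicitly. To the linear program

$$\min\{\langle g,x\rangle: Hx\ge h,\ x\ge0\}$$

there corresponds the maximal monotone mapping

$$T(x,y)=(g-H^{\mathrm T}y,\ Hx-h)+N^+(x,y), \tag{9}$$

where $N^+$ is the normal cone mapping of the non-negative orthant. The inclusion $(u,v)\in T(x,y)$ means that

$$0\le x\ \perp\ g-u-H^{\mathrm T}y\ge0,\qquad 0\le y\ \perp\ Hx-h-v\ge0. \tag{10}$$

In other words, $x,y$ are primal and dual optimal for the corrected data $g-u$, $h+v$. We assume that $g,H,h,\rho,M$ and a basis of $R$ are rational.

We use the theorem of Håstad and Zuckerman [12-13] in its gap form. For every $0<\eta<1/2$ it is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $n^{1-\eta}$ from those in which all independent sets have size at most $n^\eta$. Call these graphs of the first and the second type.

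Fix an integer $k\ge2$ and put $\eta=1/(4k)$, $\nu=\lceil n^{1/4}\rceil$. We may assume that $n$ is so large that

$$\nu^2\le n^{1-\eta},\qquad (n^\eta+1)^{k-1}\le\nu^2/k. \tag{11}$$

Let $\mathcal C$ be the family of non-empty cliques with at most $k$ vertices. For $x\in\mathbb R^n$ write

$$\ell(x)=\nu^{-1}\sum_{i=1}^nx_i,\qquad x(Q)=\sum_{i\in Q}x_i.$$

**Lemma 2**. Let the graph be of the second type. If $x\ge0$, $\ell(x)\le\tau$, and $\nu x(Q)\le\tau$ for all $Q\in\mathcal C$, then $\|x\|\le\tau\sqrt{2/k}$.

**P r o o f**. The set $J=\{i:x_i>\tau/(k\nu)\}$ contains no clique of size $k$. By the Erdős-Szekeres bound [14], a graph with no such clique and with independence number at most $j$ has fewer than $\binom{j+k-1}{k-1}\le(j+1)^{k-1}$ vertices. Hence $|J|\le\nu^2/k$ by (11). One-vertex cliques give $x_i\le\tau/\nu$. Therefore

$$\|x\|^2\le|J|\frac{\tau^2}{\nu^2}+\frac{\tau}{k\nu}\sum_{i\notin J}x_i\le\frac{2\tau^2}{k}.$$

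Maximizing the Euclidean norm over a polytope is known to be hard to approximate [15]. Lemma 2 supplies a form of this gap that survives perturbation of the constraints.

**Theorem 3**. Fix $a,b\ge1$, $c\ge0$, and consider the mappings (9).

a) If $\Delta>1$, then under assumption (3) problem (4) can be solved in polynomial time.

b) If $\Delta<1$, it is NP-hard to distinguish instances satisfying (3) from instances in which (4) has no solution. This holds already for infeasible programs with $\rho=M=1$, where $R=E$ in case (I) and $R$ is a coordinate hyperplane in case (II).

**P r o o f**. a) Equation (6) is a complementarity problem $0\le z\perp Lz+l\ge0$, in which the symmetric part of $L$ is $\alpha D$. Its solution minimizes the convex quadratic function $\langle z,Lz+l\rangle$ subject to $z\ge0$, $Lz+l\ge0$. Such a program can be solved exactly in polynomial time [16]. It remains to apply Corollary 1.

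b) Take the numbers of Lemma 1, an integer $\mu\ge b$, and a rational $\omega>0$ with $p^2+r^2+\omega^2\le1$. By (8) we may put

$$\gamma=\frac r{A-s}=\frac{B-p}m.$$

These constants do not depend on $k$, which will be chosen at the end. Given a graph, form the following program in the variables $x\in\mathbb R^n_+$, $e\in\mathbb R_+$:

$$\begin{aligned}\text{minimize }\quad&A\gamma\,\ell(x)+\mu e\\ \text{subject to }\quad&\gamma\,\ell(x)\ge B,\\ &k\,(\ell(x)+e-\nu x(Q))\ge0\qquad(Q\in\mathcal C),\\ &0\ge\omega.\end{aligned} \tag{12}$$

For fixed $k$ it is constructed in polynomial time. The last row serves only to make it infeasible. Denote by $y_0,v_0$ the multiplier and the correction of the first row, and by $y_Q,v_Q$ those of the row $Q$. Write the correction of the objective as $(u,u_e)$. Take $R=E$ in case (I) and $R=\{v_0=0\}$ in case (II).

*Graphs of the first type.* By (11) there is an independent set of size $\nu^2$. Let $\theta$ be its indicator vector divided by $\nu$. Then

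$$\|\theta\|=\ell(\theta)=1,\qquad \nu\theta(Q)\le1\quad(Q\in\mathcal C).$$

Put $x=m\theta$, $y_0=s$, $u=r\theta$, $v_0=-p$, and correct the last row by $-\omega$. Let all other variables, multipliers and corrections be zero.

The corrected constraints hold, and the first is active because $\gamma m=B-p$. The reduced cost of $e$ is $\mu>0$. The reduced cost of $x_i$ is

$$(A-s)\gamma/\nu-r\theta_i=r(1/\nu-\theta_i),$$

which is non-negative and vanishes when $x_i>0$. Thus (10) holds. The root and the correction have squared norms $m^2+s^2$ and $r^2+p^2+\omega^2$, and the correction lies in $R$. This proves (3).

*Graphs of the second type.* Suppose that (4) has a solution. Then $y_0\le a$, $e\le a$, $|v_0|\le B_0$, and the whole correction has norm at most $b$. The corrected constraints give

$$\ell(x)\ge(B-B_0)/\gamma>0,\qquad \nu x(Q)\le\ell(x)+e+b/k\le\ell(x)+a+b. \tag{13}$$

By Lemma 2,

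$$\|x\|\le\sqrt{2/k}\,(\ell(x)+a+b). \tag{14}$$

The dual constraint belonging to $e$ gives $k\sum_Qy_Q\le\mu-u_e\le2\mu$. The complementarity relations in (10) give

$$A\gamma\,\ell(x)-\langle u,x\rangle+(\mu-u_e)e=y_0\gamma\,\ell(x)+\sum_Qy_Qv_Q.$$

Since $(\mu-u_e)e\ge0$, it follows that

$$(A-a)\gamma\,\ell(x)\le b\|x\|+2b\mu/k.$$

Substituting (14), dividing by $\ell(x)$ and using (13), we obtain

$$(A-a)\gamma\le b\sqrt{2/k}+\frac{\gamma b}{B-B_0}\left((a+b)\sqrt{2/k}+\frac{2\mu}k\right).$$

The left side is a positive constant, and the right side tends to zero as $k\to\infty$. Fix $k$, depending only on $a,b,c$, for which this inequality fails. Then (4) has no solution for graphs of the second type, which completes the reduction.

For $R=E$ the last condition in (4) is void. Taking $c=b$ in Theorem 3, we obtain

**Corollary 2**. Let $R=E$ and assume $\mathrm P\ne\mathrm{NP}$. For linear programs satisfying (3), a common factor $a=b$ is attainable in polynomial time if $a>\sqrt2$, and is not attainable if $a<\sqrt2$. For $a=1$ no constant factor $b$ is attainable.

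## 4. EXAMPLES

We now require $\lambda\in R$ exactly and put no bound on the root. Popov observed that for linear programs condition (2) can be weakened to $R\cap W\ne\varnothing$. Li, Rockafellar and Sun [17] proved the corresponding rule for all piecewise polyhedral maximal monotone mappings, which covers convex quadratic objectives under linear constraints. Examples with non-convex $W$ are also known [18]. We show that quadratic constraints already allow an arbitrary closed semialgebraic set $R\cap W$.

For a convex program, $W$ consists of the corrections after which the Lagrange function has a saddle point. A saddle point exists if and only if there are an optimal solution and a Kuhn-Tucker vector. For finite convex functions, a Kuhn-Tucker vector exists whenever the optimal value is finite and some feasible point satisfies all non-affine inequalities strictly [19, Theorems 28.2, 28.3]. We call a system of inequalities regular if it has such a point. Affine functions are counted as quadratic.

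**Lemma 3**. Let $\psi,\chi\in\mathbb R^J_+$. Let $\Sigma$ be a regular finite system of convex quadratic inequalities in $(s,t,\xi)$ whose solution set projects onto $\{(s,t):s\ge\psi,\ t\ge\chi\}$. Let $f_1,\dots,f_I$, $I\ge0$, be finite convex functions on $\mathbb R^J$ with $f_i(0)=0$. Then the program

$$\min\{\tfrac12\|s+w\|^2+\tfrac12\|t-w\|^2:\ \Sigma,\ \ \|w\|^2\le0,\ \ f_i(w)\le0\ (i=1,\dots,I)\} \tag{15}$$

has an optimal solution. It has a saddle point if and only if

$$\chi-\psi\in\sum_{i=1}^I\mu_i\,\partial f_i(0)\quad\text{for some }\mu_i\ge0. \tag{16}$$

For $I=0$ this means $\psi=\chi$.

**P r o o f**. For fixed $w$, the minimum of the objective under $\Sigma$ is attained and equals

$$\Phi(w)=\tfrac12\|(\psi+w)^+\|^2+\tfrac12\|(\chi-w)^+\|^2,$$

where $^+$ denotes the positive part. Hence (15) is solvable with value $\Phi(0)$. We claim that a Kuhn-Tucker vector exists if and only if, for some $\mu_0,\dots,\mu_I\ge0$,

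$$\Phi(w)+\mu_0\|w\|^2+\sum_{i=1}^I\mu_if_i(w)\ge\Phi(0)\quad\text{for all }w.$$

For necessity, restrict the Lagrange function to solutions of $\Sigma$ and omit the non-positive terms belonging to $\Sigma$. For sufficiency, add the displayed penalty terms to the objective and obtain the remaining multipliers from the regularity of $\Sigma$.

The function $\Phi$ is convex and differentiable, with $\nabla\Phi(0)=\psi-\chi$. So the displayed condition is equivalent to (16).

In the next theorem the parameter $v\in\mathbb R^n$ enters the program only through the constraints $x\le v$, $-x\le-v$. Thus the corrections range over a subspace $R$, which we identify with $\mathbb R^n$.

**Theorem 4**. For every closed semialgebraic set $V\subset\mathbb R^n$ there is a program of this kind, with convex quadratic objective and constraints, that has an optimal solution for every $v$ and a saddle point exactly for $v\in V$. If constraints of the form $\sqrt{w_1^2+w_2^2}-w_1\le0$ are also allowed, the sets $V$ that occur are exactly the semialgebraic sets.

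**P r o o f**. We combine the usual calculus of representable functions [20] with the algebra of differences of convex functions [21]. Let $\mathcal F$ be the smallest class of functions on $\mathbb R^n$ that contains the affine functions and is closed under non-negative linear combinations, finite maxima, and squaring of non-negative members. All its members are finite and convex.

For each $\psi\in\mathcal F$ there is a system $\Sigma_\psi(x,s)$ of convex quadratic inequalities, with auxiliary variables, that is solvable exactly when $\psi(x)\le s$ and strictly solvable when $\psi(x)<s$. This is clear for affine $\psi$. The induction steps use the following systems:

- for $c_1\psi+c_2\chi$: $\ \Sigma_\psi(x,s_1)$, $\Sigma_\chi(x,s_2)$, $c_1s_1+c_2s_2\le s$;
- for $\max\{\psi,\chi\}$: $\ \Sigma_\psi(x,s)$, $\Sigma_\chi(x,s)$;
- for $\psi^2$ with $\psi\ge0$: $\ \Sigma_\psi(x,s_1)$, $s_1^2\le s$.

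Let $\mathcal D$ be the linear space of differences $\psi-\chi$ of members of $\mathcal F$. Both terms may be taken non-negative: add $\max\{-l,-l'\}$ to each, where $l,l'$ are their affine minorants. The identities

$$(\psi-\chi)^2=2\psi^2+2\chi^2-(\psi+\chi)^2,$$

$$\max\{\psi-\chi,\ \psi'-\chi'\}=\max\{\psi+\chi',\ \psi'+\chi\}-(\chi+\chi')$$

show that $\mathcal D$ is closed under products, maxima and minima. In particular, it contains all polynomials.

Every closed semialgebraic set is a finite union of sets $\{x:p_{ij}(x)\le0\text{ for all }j\}$, given by finitely many polynomials [22, Theorem 2.7.2]. It is therefore the zero set of the non-negative function $\min_i\max_jp_{ij}^+\in\mathcal D$. For the empty set take the constant 1.

Given non-negative functions $\varphi_j=\psi_j-\chi_j\in\mathcal D$ with $\psi_j,\chi_j\ge0$, form (15) with the system

$$\Sigma:\qquad x\le v,\quad -x\le-v,\quad\Sigma_{\psi_j}(x,s_j),\quad\Sigma_{\chi_j}(x,t_j)\qquad(j=1,\dots,J).$$

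For every $v$ it satisfies the assumptions of Lemma 3 with the vectors $\psi(v),\chi(v)$. If $V$ is closed, take $J=1$, $I=0$, and $\varphi_1$ with zero set $V$. This proves the first assertion.

For an arbitrary semialgebraic $V$, write its complement as a finite union of sets $C_i\setminus C_i'$, where $C_i,C_i'$ are closed and semialgebraic. This is possible because every set defined by a system of polynomial equations and strict inequalities has this form. Let $\varphi_{2i-1},\varphi_{2i}$ have zero sets $C_i,C_i'$, and put

$$f_i(w)=\sqrt{w_{2i-1}^2+w_{2i}^2}-w_{2i-1}.$$

In the plane of these two coordinates, $-\partial f_i(0)$ is the unit disc centered at $(1,0)$. Its non-negative multiples fill the open right half-plane together with the origin. Thus (16) says that, for every $i$, either $\varphi_{2i-1}(v)>0$ or $\varphi_{2i-1}(v)=\varphi_{2i}(v)=0$. This means that $v\notin C_i\setminus C_i'$ for every $i$, i.e. $v\in V$.

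Conversely, the existence of a saddle point is a first-order condition on $v$ over the reals. By the Tarski-Seidenberg theorem [22] it defines a semialgebraic set.

A single non-linear constraint is enough to make the optimal correction problem of [1] hard.

**Theorem 5**. Consider programs with a convex quadratic objective, linear inequalities and one further constraint $w^2\le0$, in which only the right-hand sides of designated linear inequalities may be corrected. It is NP-hard to find the least Euclidean norm of a correction after which a saddle point exists.

**P r o o f**. Given a graph with edge set $\Gamma$, use (15) with $J=1$, $I=0$ and the linear system

$$1-x_i\le v_i,\quad x_i\ge0\quad(\text{all vertices }i),\qquad x_i\le\xi_{ij},\quad x_j\le\xi_{ij}\quad(ij\in\Gamma),$$

$$\sum_{ij\in\Gamma}(x_i+x_j)\le s,\qquad\sum_{ij\in\Gamma}\xi_{ij}\le t,$$

where $v$ is the correction. Put $\bar x_i=(1-v_i)^+$. Lemma 3 applies with

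$$\psi=\sum_{ij\in\Gamma}(\bar x_i+\bar x_j),\qquad\chi=\sum_{ij\in\Gamma}\max\{\bar x_i,\bar x_j\}.$$

Since $\psi-\chi=\sum_{ij\in\Gamma}\min\{\bar x_i,\bar x_j\}$, a saddle point exists exactly when $\{i:v_i\ge1\}$ is a vertex cover. The least value of $\|v\|^2$ is therefore the size of a minimum vertex cover, which is NP-hard to compute.
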